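**Every phase profile is approximated by a stable solution of a phase oscillator network on a circle with a suitable distance-dependent interaction**

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study sine-coupled phase oscillators on a circle whose interaction depends only on distance. Take any smooth, symmetric, strictly one-humped frequency density and any finite set of smooth phase profiles. We construct a single interaction, a finite cosine series with nonnegative coefficients, whose self-consistent equation has solutions arbitrarily close to all these profiles, in any prescribed number of derivatives. The solutions are stable in the sense that they locally minimize a free energy and have no exponentially growing modes. For large finite networks at strong coupling, the construction gives states that stay near the profiles, up to symmetry, for all time. The amplitude of the local field has no such freedom: among positive amplitudes, only the constant ones can be combined with every phase profile.

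PACS numbers: 05.45.Xt, 05.45.-a, 05.20.-y

Rhythmic elements that are spread out in space often synchronize with a phase that varies from place to place. Waves in the cortex and in oscillatory chemical media are familiar cases. Since the work of Winfree and Kuramoto [1], such behavior has been described by equations for the phases alone. For global coupling, the stability of the synchronized solution is well understood [2,3].

The simplest model with a spatial structure is a circle on which the interaction depends only on distance. Its known stable solutions include twisted states [4], multi-twisted states [5], and partially coherent twisted states [6]. Uezu, Kimoto, and Okada [7] solved the model for the Mexican-hat-type interaction $J_0+J_1\cos\theta$. They obtained uniform, spinning, and pendulum solutions, the last of which had first been found in the XY model [8]. Interactions with two arbitrary Fourier components were treated next [9], and the relation to the XY model was developed in [10].

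The inverse problem has also been studied. Prescribed patterns can be stored when every pair of elements has its own weight [11,12]. For distance-dependent interactions, there is recent work on the synthesis of twisted states [13], and there is numerical work on the design of Ising ground states [14]. We know of no result for general phase profiles.

Reference [7] ends with the expectation that other interactions on the circle will produce new types of solutions. In this paper, we show that the phase profiles of such solutions are dense among all smooth profiles. Thus no classification by rotation numbers and a few shapes extends to general interactions. The main ingredient is the pendulum solution itself.

We first specify the model. Oscillator $i$ is located at $\theta_i=2\pi i/N$ and obeys
$$
\frac{d\phi_i}{dt}=\omega_i+\frac1N\sum_jJ(\theta_i-\theta_j)\sin(\phi_j-\phi_i).\tag{1}
$$
The density $g$ of the natural frequencies is assumed to be smooth and even, with $g'(\omega)<0$ for $\omega>0$. The Gaussian and the Lorentzian are examples. We call the interaction *admissible* if
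$$
J(\theta)=\sum_{k\in\Lambda}\hat J_ke^{ik\theta},\qquad \Lambda=-\Lambda\ \text{finite},\qquad \hat J_k=\hat J_{-k}>0 .\tag{2}
$$
The Mexican hat with $J_0,J_1>0$ is the case $\Lambda=\{0,\pm1\}$. The order parameters are the Fourier coefficients $H_k$ of the local field
$$
H(\theta)=A_\theta e^{i\alpha_\theta}=\frac1N\sum_jJ(\theta-\theta_j)e^{i\phi_j},
$$
which lies in the space $E$ spanned by $e^{ik\theta}$, $k\in\Lambda$. Below, $\langle\cdot\rangle$ is the average over a circle or torus, $\|\cdot\|$ is the corresponding $L^2$ norm, and $*$ is the normalized convolution.

In a stationary state with $N=\infty$, the entrained phases are $\alpha_\theta+\mathrm{Sin}^{-1}(\omega/A_\theta)$. We therefore call $\alpha$ the phase profile. The self-consistent equation (SCE) is [7,10]
$$
H=J*\Big(m(|H|)\frac{H}{|H|}\Big),\qquad m(A)=A\int_{-1}^1g(Ay)\sqrt{1-y^2}\,dy .\tag{3}
$$
We also allow identical oscillators, for which $m\equiv1$. In both cases $m$ is smooth for $A>0$, and $(m/A)'<0$. Equation (3) says that $H$ is a critical point on $E$ of the free energy
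$$
F(H)=\frac12\sum_{k\in\Lambda}\frac{|H_k|^2}{\hat J_k}-\langle\Phi(|H|)\rangle,\qquad \Phi(A)=\int_0^Am .\tag{4}
$$
The function $F$ takes the same value on all *images* $e^{ia}H(\theta+\theta_0)$ of $H$.

A *well* is a compact set $\mathcal N\subset E$ of nowhere vanishing fields such that $F>\min_{\mathcal N}F$ on the boundary of $\mathcal N$. A minimizer of $F$ in $\mathcal N$ is called a *bottom*. It is a local minimizer of $F$ and solves the SCE.

Now we state the results. Fix finitely many smooth profiles $\alpha^\ell:\mathbb R/2\pi\mathbb Z\to\mathbb R/2\pi\mathbb Z$ with arbitrary rotation numbers, an integer $r\ge1$, and $\varepsilon>0$.

**(I)** *Let $g$ be as above, or let the oscillators be identical. For every $A_*>0$, there is an admissible $J$ that has, for each $\ell$, a well $\mathcal N^\ell$ with a bottom $H^\ell$ satisfying*
$$
\|H^\ell-A_*e^{i\alpha^\ell}\|_{C^r}<\varepsilon .
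$$
*Every field in $\mathcal N^\ell$ is within $\varepsilon$, in $C^r$, of an image of $A_*e^{i\alpha^\ell}$.*

**(II)** *For $g$ as above, the dispersion relation at the bottom of a well has no root $\lambda\ne0$ with $\mathrm{Re}\,\lambda\ge0$. If $g$ is Lorentzian, every solution of the Ott–Antonsen equation that starts uniformly close enough to this stationary state keeps its field in the well for all $t\geq0$.*

**(III)** *There are an admissible $J$, smooth profiles $\tilde\alpha^\ell$ with $\|\tilde\alpha^\ell-\alpha^\ell\|_{C^r}<\varepsilon$, and constants $\delta>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $N^{-1}\sum_i\omega_i^2\le\delta^2$, and $|\phi_i(0)-\tilde\alpha^\ell(\theta_i)|\le\delta$ for all $i$. Then the solution of (1) satisfies*
$$
\min_{a,\theta_0}\frac1N\sum_j\big|e^{i\phi_j(t)}-e^{ia+i\alpha^\ell(\theta_j+\theta_0)}\big|^2<\varepsilon^2\qquad\text{for all }t\ge0 .
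$$

**(IV)** *Let $g$ be as above, or let the oscillators be identical. If $A_\theta$ is continuous, positive, and not constant, there is a smooth $\alpha$ such that $A_\theta e^{i\alpha_\theta}$ is not a uniform limit of solutions of (3), whatever real interactions are used.*

Multiplying $J$ by a constant is equivalent to rescaling time and the frequencies. Hence (III) applies, with probability tending to one as $N\to\infty$, to any frequency distribution of finite variance at sufficiently strong coupling. Statement (IV) shows that the constant amplitude in (I) cannot be replaced by any other positive function.

Let us explain the idea behind (I). A pendulum solution can sit at any position on its circle. We superpose on the profile a weak, rapidly oscillating ripple made of two pendulums, and we let their two positions vary slowly as $\beta(\theta)\approx\rho(\cos\theta,\sin\theta)$. The distance $\theta-\theta'$ and the chord $\beta(\theta)-\beta(\theta')$ together determine both $\theta$ and $\theta'$. Through the harmonics of the ripple, a distance-dependent interaction can therefore act like one with individually chosen weights, and such weights can store the profile.

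We begin with the ripple. For a real function $p$ of $\psi=(\psi_1,\psi_2)\in\mathbb T^2$, define
$$
e(p)=-\sum_{n\in\mathbb Z^2}j_n\,|(e^{ip})_n|^2,\tag{5}
$$
where
$$
j_{(0,0)}=1,\qquad j_{(\pm1,0)}=j_{(0,\pm1)}=\kappa,\qquad j_{(\pm1,\pm1)}=q=\pi/4,
$$
and all other $j_n$ vanish. For $p$ independent of $\psi_2$, this is proportional to the Mexican-hat energy with $J_1/J_0=2\kappa$. The value $\kappa=1$ is the transition from the uniform to the pendulum solution in [7]. We use only two properties of $q$: it lies in $(3/4,1)$ and it is transcendental.

From now on, $c>0$ is a small parameter, and $C$ denotes positive constants independent of $c$. We claim that there are $\kappa=1+O(c^2)$ and an even function $p_c=c(\cos\psi_1+\cos\psi_2)+O(c^3)$ such that
$$
e(p_c+\xi)-e(p_c)\ge C^{-1}c^2\|\xi\|^2\quad\text{if }\ \xi\perp1,\ \partial_1p_c,\ \partial_2p_c\ \text{ and }\ \|\xi\|_\infty\le c^3 .\tag{6}
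$$
We also claim that, for each fixed $n$ and small $c$, the coefficients $S_n=(e^{ip_c})_n=S_{-n}$ satisfy
$$
|S_n|\ge C_n^{-1}c^{|n_1|+|n_2|}.\tag{7}
$$

To prove (6), we use Parseval's identity to write
$$
e(p)+1=\sum_n(1-j_n)\big(|(\sin p)_n|^2+|(\cos p)_n|^2\big).
$$
We work with continuous $p$ of mean zero. At $p=0$ and $\kappa=1$, the Hessian vanishes on the span of $\cos\psi_i$ and $\sin\psi_i$, and it is at least $2(1-q)$ on the complement. We eliminate the complement by Lyapunov–Schmidt reduction. Since $e$ is even, the eliminated part is of third order.

By translation invariance, the reduced energy is an analytic function of $\kappa$ and of the squared amplitudes $x_1,x_2$ of the two first harmonics. Inserting $\cos p=1-p^2/2+\cdots$, we find that it equals
$$
-1-\frac{\kappa-1}{2}(x_1+x_2)+\frac{x_1^2+x_2^2}{32}+\frac{1-q}{4}x_1x_2+O\big(|\kappa-1||x|^2+|x|^3\big).
$$
It is symmetric in $x_1,x_2$, so the implicit function theorem gives $\kappa=1+O(c^2)$ for which $x_1=x_2=c^2$ is critical. Let $p_c$ be the critical point whose first harmonics are $c(\cos\psi_1+\cos\psi_2)$.

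Because $0<1-q<1/4$, the Hessian in $(x_1,x_2)$ is positive definite. The Hessian in the four reduced coordinates thus has two zero eigenvalues and two positive eigenvalues of order $c^2$. The full Hessian is congruent, by a map close to the identity, to the direct sum of this matrix and a uniformly positive block. Its kernel is therefore spanned by $\partial_1p_c$ and $\partial_2p_c$, and it is at least $C^{-1}c^2$ on their orthogonal complement. The Taylor remainder of $e$ is bounded by $C\|\xi\|_\infty\|\xi\|^2$, and (6) follows.

To prove (7), note that criticality means $p_c=\arg h$, where $h=j*e^{ip_c}$ is close to $1$. By uniqueness in the reduction, $p_c$ is even in each variable, symmetric in the two variables, and changes sign under the shift by $(\pi,\pi)$. Hence
$$
h=h_0\big[1+it(\cos\psi_1+\cos\psi_2)-\tilde q\,t^2\cos\psi_1\cos\psi_2\big],
$$
with real $h_0>0$, $t=c+O(c^3)$, and $\tilde q=q+O(c^2)$. In particular, every derivative of $p_c$ is $O(c)$. Moreover, $e^{ip_c}=G(t\cos\psi_1,t\cos\psi_2;\tilde q)$, where
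$$
G(x,y;q)=\left(\frac{1+i(x+y)-qxy}{1-i(x+y)-qxy}\right)^{1/2}=\sum_{a,b\ge0}G_{ab}(q)\,x^ay^b .
$$
It follows that
$$
S_n=(c/2)^{|n_1|+|n_2|}\big(G_{|n_1||n_2|}(q)+o(1)\big).
$$
Each $G_{ab}$ is a polynomial in $q$ with coefficients in $\mathbb Q(i)$. At $q=1$, $G$ is the product of $(1+ix)(1+x^2)^{-1/2}$ and the same function of $y$, and no Taylor coefficient of this function vanishes. So $G_{ab}$ is not the zero polynomial, and it cannot vanish at the transcendental number $\pi/4$. This proves (7).

Next, let us design an energy for the slow variables $\gamma=(\alpha,\beta)$, where $\beta(\theta)\in\mathbb T^2$ is the position of the ripple. We write $s=\theta-\theta'$ and $\Delta\alpha=\alpha(\theta)-\alpha(\theta')$, and similarly for other functions. Double brackets denote the average over $\theta$ and $\theta'$. For a smooth real function $W$ on $\mathbb T^3$ with $W(-s,-b)=W(s,b)$, put
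$$
U(\gamma)=\langle\!\langle\cos\Delta\alpha\;W(s,\Delta\beta)\rangle\!\rangle .\tag{8}
$$
This is invariant under the group $\Gamma=\mathbb T^4$ that shifts $\theta$ and adds constants to $\alpha$ and $\beta$.

We claim that there are a *trigonometric polynomial* $W$ and smooth pairs $\gamma^\ell$, whose first components are as close to $\alpha^\ell$ in $C^r$ as we wish, such that
$$
U(\gamma)-U(\gamma^\ell)\ge C^{-1}\operatorname{dist}(\gamma,\Gamma\gamma^\ell)^2\tag{9}
$$
for all measurable $\gamma$ uniformly close enough to $\gamma^\ell$. Distances are taken in $L^2$. Nothing in this claim depends on $c$.

We need some standard facts about energies $\langle\!\langle v(\theta,\theta',\Delta\gamma)\rangle\!\rangle$, where $v$ is smooth and symmetric under exchange of the two points. A *slice* is a complement of the tangent space to the symmetry orbit, defined by orthogonality to finitely many smooth functions. A smooth critical point is a *nondegenerate minimum* if its Hessian is coercive in $L^2$ on a slice.

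The Hessian is a multiplication operator plus an integral operator with a smooth kernel. Coercivity forces the multiplier to be positive definite at every $\theta$. By the Fredholm alternative, the Hessian projected on the slice is then invertible in $C^r$. The implicit function theorem therefore continues the zero of the projected gradient under small perturbations that keep the symmetries. The gradient is always orthogonal to the orbit, so the continued point is critical. It is smooth, because $\gamma(\theta)$ is a nondegenerate critical point in $x$ of the smooth function $\langle v(\theta,\theta',x-\gamma(\theta'))\rangle_{\theta'}$. Thus nondegenerate minima persist.

A nondegenerate minimum also satisfies (9). Indeed, the point of the orbit nearest to $\gamma$ is uniformly close to $\gamma$, by compactness of the orbit. The difference $\xi$ is orthogonal to the orbit, and the Taylor remainder is at most $C\|\xi\|_\infty\|\xi\|^2$. It therefore suffices to obtain nondegenerate minima for a smooth $W$, and then to replace $W$ by a long partial sum of its Fourier series.

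Consider first a single profile $\alpha_0$, which we may assume to be nonconstant. Following the projection rule of associative memory [11], let $K_0(\theta,\theta')$ be the kernel of the orthogonal projection onto the span of $\cos\alpha_0$ and $\sin\alpha_0$. Then
$$
-\langle\!\langle K_0\cos\Delta\alpha\rangle\!\rangle=\|(1-K_0)\cos\alpha\|^2+\|(1-K_0)\sin\alpha\|^2-1
$$
is minimal at $\alpha_0$. Its Hessian there is twice the identity minus an operator of finite rank.

Put $u=(\cos\alpha_0,\sin\alpha_0)^T$, and let $u^\perp$ be $u$ turned by a right angle. A null vector $\xi$ of the Hessian satisfies $\xi u^\perp=Xu$ for a constant matrix $X$. Then $u^TXu=0$ on an arc of unit vectors, so $X$ is antisymmetric and $\xi$ is constant. Hence $\alpha_0$ is a nondegenerate minimum, the symmetry being the addition of constants.

We now remove the diagonal by putting $K=\chi(s)K_0$. Here $0\le\chi\le1$ is smooth and even, vanishes near $s=0$, and equals $1$ outside a short interval. The gradient becomes
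$$
2\big\langle\chi(s)K_0(\theta,\theta-s)\sin(\alpha(\theta)-\alpha(\theta-s))\big\rangle_s .
$$
Derivatives in $\theta$ do not act on $\chi$. As a map on $C^r$, the gradient and its derivative thus change by $O(\langle1-\chi\rangle)$, and so does the Hessian on $L^2$. Consequently $-\langle\!\langle K\cos\Delta\alpha\rangle\!\rangle$ has a nondegenerate minimum $\alpha_1$ as close to $\alpha_0$ as we wish.

To bring this energy into the form (8), we identify $\mathbb R^2$ with $\mathbb C$ and set $\beta_0=\rho e^{i\theta}$, with $0<\rho<1$. Away from $s=0$, the map
$$
(\theta,\theta')\mapsto(s,\Delta\beta_0)=\big(s,\ \rho e^{i\theta}(1-e^{-is})\big)
$$
is an embedding into the surface $\Sigma_\rho=\{|b|=2\rho|\sin(s/2)|\}\subset\mathbb T^3$. Exchanging $\theta$ and $\theta'$ corresponds to $(s,b)\to(-s,-b)$. Hence there is a smooth even $W_2$, vanishing near $s=0$, with
$$
W_2(s,\Delta\beta_0)=-K(\theta,\theta').
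$$
To hold $\beta$ in place, we take a second smooth even function that, near $\Sigma_\rho$, equals
$$
W_1(s,b)=\chi_1(s)\big(|b|^2-4\rho^2\sin^2(s/2)\big)^2 .
$$
Here $\chi_1\ge0$ is even and not identically zero. Its support avoids $s=0$ and is so close to it that $\cos\Delta\alpha_1>0$ there. Let $U_1,U_2$ be the energies (8) of $W_1,W_2$.

For every $\alpha$, $U_1$ and its gradient vanish at $(\alpha,\beta_0)$. Its Hessian in $\beta$ there is
$$
R_\alpha[\zeta]=8\,\langle\!\langle\chi_1(s)\cos\Delta\alpha\,(\Delta\beta_0\cdot\Delta\zeta)^2\rangle\!\rangle .
$$
We determine the null space of the nonnegative form $R_{\alpha_1}$. Write $\zeta=(x+iy)e^{i\theta}$ with real $x,y$. The condition $\Delta\beta_0\cdot\Delta\zeta=0$ becomes
$$
\big(x(\theta)+x(\theta')\big)\sin\frac s2+\big(y(\theta)-y(\theta')\big)\cos\frac s2=0 .
$$
For the Fourier coefficients, this reads
$$
(x_k+iy_k)\sin\frac{(k+1)s}2=(x_k-iy_k)\sin\frac{(k-1)s}2 .
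$$
Since it holds on an interval of $s$, we get $x_k=y_k=0$ for $|k|\ge2$, together with $x_0=0$ and $x_1+iy_1=0$. The null space is thus three-dimensional, and it is spanned by the constants and $\beta_0'$. The multiplier in $R_{\alpha_1}$ is positive definite, because the direction of the chord varies with $s$. Therefore $R_{\alpha_1}$ is coercive on the orthogonal complement of its null space.

Now take $W=W_1+\mu W_2$ with small $\mu>0$. We look for a critical point of the form
$$
\alpha=\alpha_1+\xi,\qquad\beta=\beta_0+\mu\zeta,
$$
where $\langle\xi\rangle=0$ and $\zeta$ is orthogonal to the constants and to $\beta_0'$. These conditions define a slice for $\Gamma$. The gradient divided by $\mu$ extends smoothly to $\mu=0$, where its two components are
$$
\nabla_\alpha U_2(\alpha,\beta_0),\qquad R_\alpha\zeta+\nabla_\beta U_2(\alpha,\beta_0).
$$
Recall that $U_2(\alpha,\beta_0)=-\langle\!\langle K\cos\Delta\alpha\rangle\!\rangle$. The projected equations at $\mu=0$ are therefore solved by $\xi=0$ and a unique $\zeta$, and their derivative is block triangular with invertible diagonal blocks. The implicit function theorem gives a solution for small $\mu$.

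At this solution, the $\beta\beta$ block of the Hessian is $R_{\alpha_1}+o(1)$. The $\alpha\alpha$ block is $\mu$ times a uniformly coercive form on the slice, and the mixed block is $O(\mu)$. The Hessian is thus coercive on the slice. As before, the solution is a smooth critical point, so it is a nondegenerate minimum.

For several profiles, we use distinct radii $\rho_\ell$. The surfaces $\Sigma_{\rho_\ell}$ meet only at $s=0$, so the functions $W_1,W_2$ of one profile can be cut off to vanish near all the other surfaces. For small $\mu$, the sum of the resulting functions $W$ has all the required minima. This proves (9).

Now we combine the ripple and the slow variables, treating $\theta$ and $\psi$ as independent for the moment. Write $W(s,b)=\sum W_{kn}e^{i(n\cdot b-ks)}$. The coefficients are real, even in $(k,n)$, and finite in number. By (7), there is an integer $d\ge0$ with $|W_{kn}|\le c^{-d}|S_n|^2$ for all $k,n$ and all small $c$. We set
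$$
\eta=c^{2d+13},\qquad B_{kn}=-j_n+\eta\frac{W_{kn}}{|S_n|^2},\qquad Q(H)=\sum_{k,n}B_{kn}|H_{kn}|^2\tag{10}
$$
for fields $H(\theta,\psi)$ on $\mathbb T^3$. The quotient is read as zero when $W_{kn}=0$. Note that $|B_{kn}|\le2$.

With $w=m(A_*)/A_*$, we define
$$
\mathcal F(H)=\langle V(|H|)\rangle+\frac{\eta^2}2Q(H),\qquad V(A)=\frac{wA^2}2-\Phi(A).\tag{11}
$$
Here $V'(A_*)=0$, and $V''(A_*)>0$ because $(m/A)'<0$. The group $\Gamma$ acts on fields by translations and phase rotations, and it preserves $\mathcal F$. Fix $\ell$, write $\gamma^\ell=(\alpha,\beta)$, and put
$$
u_*=\exp i\big[\alpha(\theta)+p_c(\psi+\beta(\theta))\big],\qquad H_*=A_*u_* .
$$
We shall show that every continuous $H$ within uniform distance $c^4$ of the orbit $\Gamma H_*$ satisfies
$$
\mathcal F(H)-\mathcal F(H_*)\ge\eta^3\big[C^{-1}\operatorname{dist}(H,\Gamma H_*)^2-Cc^{11}\big].\tag{12}
$$

By invariance, we may suppose that $\|H-H_*\|_\infty\le c^4$. Let $u=H/|H|$. For each $\theta$, choose $\hat\gamma=(\hat\alpha,\hat\beta)$, measurably in $\theta$, so that $\hat\alpha+p_c(\cdot+\hat\beta)$ is nearest in $L^2(\mathbb T^2)$ to the phase of $u(\theta,\cdot)$. Then
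$$
u=\exp i\big[\hat\alpha(\theta)+(p_c+\xi_\theta)(\psi+\hat\beta(\theta))\big],\qquad \xi_\theta\perp1,\ \partial_1p_c,\ \partial_2p_c .
$$
Comparison of the zeroth and first harmonics gives $|\hat\alpha-\alpha|+c|\hat\beta-\beta|\le Cc^4$, and hence $\|\xi_\theta\|_\infty\le Cc^4$. So (6) applies to each $\xi_\theta$, and (9) applies to $\hat\gamma$.

Let $\hat u$ be the same expression with $\xi=0$, so that $\|u-\hat u\|\le\|\xi\|$. Its coefficients are $\hat u_{kn}=S_n\,(e^{i\hat\alpha+in\cdot\hat\beta})_k$. This gives the identity on which the construction rests:
$$
\sum_{k,n}\frac{W_{kn}}{|S_n|^2}|\hat u_{kn}|^2=\langle\!\langle e^{i\Delta\hat\alpha}\,W(s,\Delta\hat\beta)\rangle\!\rangle=U(\hat\gamma).\tag{13}
$$
The terms $-j_n$ in $Q(u)$ sum to the average of $e(p_c+\xi_\theta)$ over $\theta$. From (6), (9), and (13), we obtain
$$
Q(u)-Q(u_*)\ge C^{-1}c^2\|\xi\|^2+C^{-1}\eta\operatorname{dist}(\hat\gamma,\Gamma\gamma^\ell)^2-2\eta c^{-d}\|\xi\| .
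$$
Half of the first term absorbs the last one, at the cost $C\eta^2c^{-2d-2}=C\eta c^{11}$. Also, $\operatorname{dist}(u,\Gamma u_*)\le\|\xi\|+C\operatorname{dist}(\hat\gamma,\Gamma\gamma^\ell)$. Therefore
$$
Q(u)-Q(u_*)\ge\eta\big[C^{-1}\operatorname{dist}(u,\Gamma u_*)^2-Cc^{11}\big].
$$
Finally, let $x=\big\||H|-A_*\big\|$. Then $\langle V(|H|)\rangle-V(A_*)\ge C^{-1}x^2$ and $Q(H)\ge A_*^2Q(u)-Cx$. In (11), the term $-C\eta^2x$ is absorbed in the same way, at the cost $C\eta^4\le C\eta^3c^{11}$. This proves (12).

Let us return to the circle. Put
$$
M=\lceil c^{-1/(10r)}\rceil,\qquad L=M^2 .
$$
Let $\mathcal N$ be the compact set of trigonometric polynomials $H$ on $\mathbb T^3$, of degree at most $M$ in each variable, with $\operatorname{dist}(H,\Gamma H_*)\le c^5$. We write $O(c^\infty)$ for a quantity that is smaller than every power of $c$.

Each derivative of $H_*$ is bounded independently of $c$. Truncation at degree $M$ therefore changes the fields in $\Gamma H_*$, and their derivatives, by $O(c^\infty)$. By the Cauchy–Schwarz inequality, each $H\in\mathcal N$ is within uniform distance $(2M+1)^{3/2}c^5+O(c^\infty)\le c^4$ of the orbit. Thus (12) gives
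$$
\mathcal F\ge\mathcal F(H_*)+C^{-1}\eta^3c^{10}\quad\text{on the boundary of }\mathcal N,\tag{14}
$$
whereas $\mathcal F=\mathcal F(H_*)+O(c^\infty)$ at the truncation of $H_*$.

We identify each polynomial with its restriction $H(\theta,L\theta,L^2\theta)$. The integers $k+n_1L+n_2L^2$ with $|k|,|n_1|,|n_2|\le M$ are distinct. We take them as $\Lambda$ and define the interaction by
$$
\hat J_{k+n_1L+n_2L^2}=\frac1{w+\eta^2B_{kn}} .\tag{15}
$$
It is admissible for small $c$, and it does not depend on $\ell$.

The quadratic parts of $F$ and $\mathcal F$ agree exactly. Hence $\mathcal F-F$ is the sum of the Fourier coefficients of $\Phi(|H|)$ on $\mathbb T^3$ over the nonzero $(k,n)$ with $k+n_1L+n_2L^2=0$. Each such index has $|k|\ge L$ or $|n_1|\ge L$. On $\mathcal N$, $|H|$ is close to $A_*$, and Bernstein's inequality bounds the derivatives of $\Phi(|H|)$ of order $\nu$ by $C_\nu M^\nu$. So, for every $\nu>3$,
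$$
|\mathcal F-F|\le C_\nu M^\nu L^{3-\nu}=C_\nu M^{6-\nu}\quad\text{on }\mathcal N .
$$
This is $O(c^\infty)$, while the barrier in (14) is a fixed power of $c$. Therefore $\mathcal N$ is a well of $F$ for small $c$.

Since $p_c=O(c)$, each $H\in\mathcal N$ differs uniformly by $O(c)$ from the truncation of an image of $A_*e^{i\alpha}$. On the circle, the difference is a trigonometric polynomial of degree at most $3M^5$. By Bernstein's inequality, its $C^r$ norm is $O(M^{5r}c)=O(c^{1/2})$. The set $\mathcal N$ contains all images of its elements, so one of its bottoms is this close to $A_*e^{i\alpha}$ itself. As $\alpha$ was arbitrarily close to $\alpha^\ell$, the proof of (I) is complete.

Now let us examine the stability. The stationary phase distribution at each $(\theta,\omega)$ is a point mass or a Poisson kernel. This family is preserved by any time-dependent field, and its first moment obeys [15]
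$$
\partial_tz=i\omega z+\tfrac12(H-\bar Hz^2).\tag{16}
$$
Equation (16) therefore gives the linear response to a change of the field. A perturbation of the initial distribution only adds an inhomogeneous term, which does not enter the dispersion relation. The calculation below is the spatial counterpart of the one for global coupling in [2,3].

Fix a location and rotate the phases so that the stationary field there is $A>0$. The stationary solution of (16) is
$$
z=\frac{\Omega+i\omega}{A},\qquad\Omega=\sqrt{A^2-\omega^2},
$$
where the root has positive real part for $\mathrm{Im}\,\omega>0$ and is extended continuously to real $\omega$. A change $\xi+i\zeta$ of the field gives
$$
\partial_t\delta z=-\Omega\,\delta z+\frac zA\,(-i\omega\,\xi+i\Omega\,\zeta).
$$
We take the Laplace transform for $\mathrm{Re}\,\lambda>0$ and integrate against $g$. Since $g$ is even, the components parallel and perpendicular to the field decouple. Their responses are $m'(A)-\lambda Y_\parallel$ and $m(A)/A-\lambda Y_\perp$, where
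$$
Y_\parallel=\frac1A\int\frac{-i\omega z\,g\,d\omega}{\Omega(\lambda+\Omega)},\qquad Y_\perp=\frac1A\int\frac{z\,g\,d\omega}{\lambda+\Omega}.\tag{17}
$$
The dispersion relation is $\det\mathcal D(\lambda)=0$. The matrix $\mathcal D$ acts on the complexification of the real vector space $E$, and
$$
v^*\mathcal D(\lambda)v=v^*F''v+\lambda\big\langle Y_\parallel|\xi|^2+Y_\perp|\zeta|^2\big\rangle,\tag{18}
$$
where $\xi(\theta)$ and $\zeta(\theta)$ are the two local components of $v$.

Without the factor $g$, the integrands in (17) are analytic in the upper half plane, integrable on the real axis, and $O(|\omega|^{-2})$ at infinity. Their integrals vanish, so we may replace $g$ by $g-g_0$ for any constant $g_0$. Combining $\omega$ with $-\omega$ and writing $\tilde\omega=\sqrt{\omega^2-A^2}$, we get
$$
\frac{A^2}2Y=\int_0^A\frac{(g-g_0)\,a}{\lambda+\Omega}\,d\omega+\int_A^\infty\frac{(g_0-g)\,b}{\lambda^2+\tilde\omega^2}\,d\omega .
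$$
The weights are positive:
$$
a_\parallel=\omega^2/\Omega,\qquad a_\perp=\Omega,\qquad b_\parallel=\omega(\omega-\tilde\omega),\qquad b_\perp=\tilde\omega(\omega-\tilde\omega).
$$
Choose $g_0=g(\omega_*)$ with $\omega_*^2=A^2+\max(0,-\mathrm{Re}\,\lambda^2)$. For $\omega>A$, the factor $g_0-g$ then has the sign of $\mathrm{Re}(\lambda^2+\tilde\omega^2)$, so the second integral has nonnegative real part. In the first integral, $g-g_0\ge g(\omega)-g(A)>0$ and $\mathrm{Re}(\lambda+\Omega)^{-1}\ge\Omega/(|\lambda|+A)^2$. Hence $\mathrm{Re}\,Y\ge C^{-1}(1+|\lambda|)^{-2}$, uniformly in $\theta$.

At a bottom, $F''\ge0$. Dividing (18) by $\lambda$ and taking the real part gives
$$
|v^*\mathcal D(\lambda)v|\ge\frac{|\lambda|\,\|v\|^2}{C(1+|\lambda|)^2}\qquad(\mathrm{Re}\,\lambda>0).
$$
This excludes roots in the right half plane and, in the limit, nonzero roots on the imaginary axis.

For a Lorentzian of width $\sigma$, the local order parameter $Z=\int gz\,d\omega$ obeys the Ott–Antonsen equation [15]
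$$
\partial_tZ=-\sigma Z+\tfrac12(H-\bar HZ^2),\qquad H=J*Z,
$$
which preserves $\max|Z|<1$. Its right-hand side equals $\frac12(X-\bar XZ^2)$, where $X=H-2\sigma Z/(1-|Z|^2)$. Consequently
$$
\mathcal L=-\sigma\langle\log(1-|Z|^2)\rangle-\frac12\sum_k\hat J_k|Z_k|^2
$$
satisfies $d\mathcal L/dt\le-\frac12\langle(1-|Z|^2)|X|^2\rangle\le0$.

In this case $A=2\sigma m/(1-m^2)$, so $-\sigma\log(1-x^2)$ is the Legendre transform of $\Phi$. Young's inequality gives $\mathcal L\ge F(H)$, with equality in a stationary state. A solution that starts near the bottom has $\mathcal L$ below the boundary values of $F$, and its field cannot leave the well. This completes the proof of (II).

Let us turn to finite $N$. We apply (I) to identical oscillators, with $A_*=1$ and a tolerance much smaller than $\varepsilon$, and we put $\tilde\alpha^\ell=\arg H^\ell$. We may assume that $1/2\le|H|\le2$ in the well. Let $F_0=F(H^\ell)$. By Sard's theorem, we can choose an arbitrarily small $\tau>0$ such that $F_0+\tau$ is not a critical value of $F$ in the well, and $F>F_0+2\tau$ on its boundary.

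Write $\langle\cdot\rangle_N$ for the average over the oscillators, and set
$$
x_i=\phi_i-\arg H(\theta_i),\qquad f_i=-|H(\theta_i)|\sin x_i,
$$
so that $\dot\phi_i=\omega_i+f_i$. Since $\sum_k|H_k|^2/\hat J_k=\langle|H|\cos x\rangle_N$, the energy $\mathcal E=-\frac12\sum_k|H_k|^2/\hat J_k$ satisfies
$$
\mathcal E=F(H)+D+o(1),\qquad D=\langle|H|(1-\cos x)\rangle_N\ge0,\qquad\dot{\mathcal E}=-\langle f(\omega+f)\rangle_N .\tag{19}
$$
Here $o(1)$ refers to $N\to\infty$ and $\delta\to0$, uniformly in the well. Initially $H=H^\ell+o(1)$, $\max|x_i|=o(1)$, and $\mathcal E=F_0+o(1)$.

Call an oscillator slow if $|\omega_i|\le\sqrt\delta$. The others form a fraction of at most $\delta$. Let $T$ be the first time at which either $\mathcal E=F_0+\tau$ or a slow oscillator has $|x_i|=\pi/2$. Up to time $T$, (19) shows that $H$ stays inside the well and that $D\le2\tau$. Hence $\langle f^2\rangle_N\le4D\le8\tau$, and for small $\tau$ and $\delta$,
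$$
|\partial_t\arg H|\le2\|J\|_\infty\big(\delta+\sqrt{8\tau}\big)<1/4 .
$$
A slow oscillator at $|x_i|=\pi/2$ would have $d|x_i|/dt\le\sqrt\delta-\frac12+\frac14<0$, so it cannot reach this value.

If $T$ is finite, we therefore have $\mathcal E(T)=F_0+\tau$ and $\dot{\mathcal E}(T)\ge0$. By (19), $\langle f^2\rangle_N\le\delta^2$ at that time. The slow oscillators satisfy $|e^{ix_i}-1|^2\le8f_i^2$, so
$$
\langle|e^{ix}-1|^2\rangle_N\le8\delta^2+4\delta\qquad\text{at time }T.
$$
Suppose that this happens along a sequence with $N\to\infty$ and $\delta\to0$. Then $D\to0$, and a limit point of $H(T)$ satisfies both $H=J*(H/|H|)$ and $F(H)=F_0+\tau$. This contradicts the choice of $\tau$.

Thus $T=\infty$ for all large $N$ and small $\delta$. The field remains in the well, and $\langle|e^{ix}-1|^2\rangle_N\le4D\le8\tau$ for all time. Together with the last assertion of (I), this proves (III).

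Finally, we consider the amplitude. Averaging (3) over $\theta$ gives $\langle H\rangle=\hat J_0\langle m(A)e^{i\alpha}\rangle$ with real $\hat J_0$. Every solution therefore satisfies
$$
\mathrm{Im}\Big(\overline{\langle Ae^{i\alpha}\rangle}\,\langle m(A)e^{i\alpha}\rangle\Big)=0 .\tag{20}
$$
This relation does not involve $J$, and it passes to nowhere vanishing uniform limits.

Let $A_\theta$ be nonconstant, and let $I$ be the set where it exceeds its mean. Put $\alpha=0$ on $I$ and $\alpha=\pi/2$ on the complement $I^c$. The left-hand side of (20) becomes
$$
\langle A1_I\rangle\langle m(A)1_{I^c}\rangle-\langle A1_{I^c}\rangle\langle m(A)1_I\rangle .
$$
It is positive, because $m(A)/A$ is smaller on $I$ than on $I^c$. It stays positive when $\alpha$ is replaced by a close smooth approximation in $L^1$. This proves (IV).

In summary, we have shown that a single distance-dependent interaction on a circle can support solutions close to any finite set of smooth phase profiles. This holds for every smooth, symmetric, strictly one-humped frequency density, and the amplitude can be made close to any positive constant. No nonconstant positive amplitude admits all phase profiles. The solutions are local minima of the free energy without exponentially growing modes. We proved nonlinear confinement for the Lorentzian Ott–Antonsen equation and for large finite networks at strong coupling.

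We have not proved asymptotic stability, and we have not determined the multiplicity of the root $\lambda=0$, which the symmetries always produce. The wells that we construct are shallow, and the interaction (15) has many harmonics. It remains to be found how few harmonics a given profile requires, and which nonconstant amplitudes occur in stable solutions.
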